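# Classifying Trajectories with Bitonic Likelihoods Using a Near-Linear Number of Model Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give faster exact algorithms for classifying $k$ trajectories by a movement model with one continuous parameter. The log-likelihood functions are assumed to be bitonic, and a classification is scored by an information criterion. The basic operation is a *fit*, which maximises the likelihood of one given class. The algorithm of Alewijnse, Buchin, Buchin, Sijben and Westenberg uses $O(k^3\lambda_{s+2}(k)^2)$ fits, a bound of order at least $k^5$, where $s$ bounds the number of intersections between two curves derived from the input. For upper semicontinuous functions, and with the same operations on these curves, we reduce this to $O(k\log(sk))$ fits.

If the functions are continuous and roots of monotone sums of them can be computed, then $O(k\log^2k)$ fits suffice, however often the curves intersect. Every deterministic algorithm restricted to these operations needs $k-2$ fits in the worst case. For a discrete set of $m$ parameter values, we also reduce the running time from $O(m^2+km\log m)$ to the optimal $O(km)$.

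## 1 Introduction

The track of an animal usually passes through a few kinds of behaviour, each of which occurs many times. One way to recover these is to cut the track into pieces and to group the pieces that a statistical movement model explains with the same parameter value. A long tracking study yields many pieces, so it matters how the cost of grouping grows with their number.

We study this grouping task in the form introduced by Alewijnse *et al.* [1], who call it *classification*. Below we review related location problems and the known algorithms for classification. We then define the problem and list our results.

### 1.1 Facility Location on a Line

Classification with bitonic likelihoods is facility location on a line with unimodal service costs. Hassin and Tamir [7] used matrix searching for location problems on a line. Hsu *et al.* [8] place $\ell$ facilities on $n$ given points with unimodal costs in $O(\ell n^2)$ time. Chen and Xu [2] recently treated $k$ piecewise-linear unimodal functions with $N$ breakpoints. They place $\ell$ facilities in $O(\ell(N+k\log k)\log N)$ time, and faster for large $\ell$. Such algorithms find shortest paths in graphs with the Monge property; see also [3, 12].

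These methods rely on an explicit finite set of candidate locations. No such set is needed for squared distances and other Bregman divergences, because optimal classes are then consecutive in the sorted input [6]. General likelihood functions offer neither advantage: the candidate locations are the maximisers of exponentially many sums, and optimal classes can interleave [1, Fig. 2].

### 1.2 Model-based Classification

For $k$ trajectories with bitonic log-likelihoods and $m$ candidate parameter values, Alewijnse *et al.* give an algorithm with running time $O(m^2+km\log m)$ [1, Theorem 3.6]. They prove that the problem is NP-hard for a continuous parameter. They therefore assume that the best parameter value for one class can be found in time $F(k)$, and they associate a plane curve with each trajectory. If any two curves meet at most $s$ times, their algorithm [1, Theorem 3.16] takes time

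$$O\big(k^3\lambda_{s+2}(k)^2\,F(k)\big), \tag{1}$$

where $\lambda_{s+2}(k)\ge k$ is the maximum length of a Davenport–Schinzel sequence and operations on curves take constant time. We know of no better bound for this setting. The parameter $s$ is unbounded in general, and they conjecture that it is not constant for the Brownian bridge movement model.

### 1.3 Problem Statement and Results

The trajectories are represented by log-likelihood functions $L_1,\dots,L_k\colon D\to\mathbb R$, where $D\subseteq\mathbb R$ is a finite set or an interval. Each $L_l$ is *bitonic*: it has a smallest maximiser $M_l$, is nondecreasing up to $M_l$ and is nonincreasing from there on. We number the functions so that $M_1\le\dots\le M_k$.

**Definition 1.1.** A *classification* is a partition $\mathcal C$ of $\{1,\dots,k\}$ together with a value $x(C)\in D$ for each class $C$. For a penalty $p>0$, it is *optimal* if it minimises

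$$\mathrm{IC}(\mathcal C)=p\,|\mathcal C|-2\sum_{C\in\mathcal C}\sum_{l\in C}L_l(x(C)).$$

For $p=0$, singleton classes are trivially optimal.

When $D$ is an interval, we assume that the functions are upper semicontinuous, so that maxima of sums exist. The smallest maximiser of any nonempty sum lies between the smallest and largest $M_l$ of its terms. Hence we may take $D=[M_1,M_k]$.

For $y\ge M_l$, let $\theta_l(y)$ be the smallest $x\in D$ with $L_l(x)\ge L_l(y)$. For $y<M_l$, put $\theta_l(y)=M_l$. The function $\theta_l$ is nonincreasing. The curve $P_l$ consists of the points $(\theta_l(y),y)$ with $y\ge M_l$, where jumps are filled by horizontal segments and the curve ends as soon as it reaches $x=M_1$. These are the curves of [1], restricted to $D^2$. Let $s\ge1$ be an upper bound on the number of common points of two curves.

We work on a real RAM with the following exact operations.

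1. **Evaluate:** compute $L_l(x)$, in constant time.
2. **Reflect:** compute $\theta_l(y)$, in constant time.
3. **Fit:** compute the smallest maximiser $\mathrm{fit}(C)$ of $\sum_{l\in C}L_l$ over all of $D$. This takes time at most $F(k)$, where $F(k)\ge k$.
4. **Intersect:** compute the end points of a curve, or the common points of two curves, in $O(s)$ time.
5. **Balance:** given a nonempty set $C$, a number $\gamma$ and an interval $[u,v]$ with $u\ge M_l$ for all $l\in C$, find $y\in[u,v]$ with $\sum_{l\in C}L_l(y)=\gamma$, provided one exists.

A reflection intersects a curve with a horizontal line, so operations 1–4 correspond to the assumptions of [1]. Operation 5 finds a root of a *monotone* function, whereas a fit may have to choose among many local maxima. Our results are as follows.

- Operations 1–4 give an optimal classification with $O(k\log(sk))$ fits, in $O((kF(k)+sk^2)\log(sk))$ time (Theorem 3.7). For constant $s$ and $F(k)=O(k)$ this is $O(k^2\log k)$, while (1) is of order at least $k^6$.
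- For continuous functions, operations 1–3 and 5 give an optimal classification with $O(k\log^2k)$ fits and no assumption on $s$ (Theorem 3.10).
- A deterministic algorithm limited to operations 1–5 needs, in the worst case, $k-2$ fits on sets of total size $\Omega(k^2)$, even if the curves are disjoint (Theorem 3.1).
- For $m$ candidate values, $O(km)$ time suffices (Theorem 2.1). If fits are available, then $O(k\log^2k)$ fits and further time polynomial in $k$ and $\log m$ suffice (Corollary 3.11).

Section 2 treats the discrete case, which follows quickly from known techniques. Section 3 contains the main results.

## 2 Classification with a Discrete Parameter

We first fix notation for both cases. Define the cost $f_l(x)=2(L_l(M_l)-L_l(x))\ge0$, and split it as $f_l=a_l+b_l$, where

$$a_l(x)=f_l(\min(x,M_l)),\qquad b_l(x)=f_l(\max(x,M_l)).$$

Then $a_l$ is nonincreasing and is positive exactly when $x<M_l$. The function $b_l$ is nondecreasing and vanishes for $x\le M_l$. A set used as a subscript denotes a sum, as in $f_C=\sum_{l\in C}f_l$, and $\overline C$ is the complement of $C$ in $\{1,\dots,k\}$.

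For a finite set $Z\subseteq D$ of *centres*, let $d_l(Z)=\min_{z\in Z}f_l(z)$. To find an optimal classification it suffices to minimise

$$p|Z|+\sum_l d_l(Z) \tag{2}$$

and to assign each function to a cheapest centre. The Monge property used in earlier work [2, 7] comes from the following fact.

**Observation 1.** *If $\alpha\ge\alpha'$, then $\min(\alpha,\beta)-\min(\alpha',\beta)$ is nondecreasing in $\beta$.*

We use a theorem of Wilber [12]. Suppose that weights $w(i,j)$, for $0\le i<j\le n$, satisfy $w(i,j)+w(i',j')\le w(i,j')+w(i',j)$ whenever $i<i'<j<j'$. Then a shortest path from $0$ to $n$ can be found with $O(n)$ steps and weight evaluations.

**Theorem 2.1.** *For $k$ bitonic functions tabulated at $x_1<\dots<x_m$, an optimal classification can be computed in $O(km)$ time. For even $k$, every deterministic algorithm reads at least $k(m-1)$ entries on some input.*

*Proof.* Choose $H>p+\sum_l\max f_l$. Add $x_0=-\infty$ and $x_{m+1}=\infty$, with $a_l(x_0)=b_l(x_{m+1})=H$, and let

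$$w(i,j)=p+\sum_l\min(a_l(x_i),b_l(x_j)).$$

Consider a path from $0$ to $m+1$ whose inner vertices give a nonempty set $Z$. Function $l$ contributes only to an edge with $x_i<M_l<x_j$, and by bitonicity its total contribution is $d_l(Z)$. So the length of the path is (2) plus $p$. The direct edge is longer than the path $0,1,m+1$. Observation 1 gives Wilber's condition, and each weight takes $O(k)$ time.

For the lower bound, let $-2L_l(x_j)=j$ for half of the functions and $-2L_l(x_j)=-j$ for the rest, and take $p>km$. The optimal classifications are the $m$ classifications with one class. Suppose an entry is left unread at a parameter value other than the reported one. Lowering $-2L_l$ there by $1/2$ preserves bitonicity and makes the output wrong. $\square$

## 3 Classification with a Continuous Parameter

Now let $D=[M_1,M_k]$. We begin with the lower bound. We then show that the value function of the natural dynamic program is described by at most $k+1$ nested sets, and we give two ways to find these sets.

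### 3.1 Lower Bound on the Number of Fits

Call an input *simple* if its functions are continuous and strictly bitonic and its curves are pairwise disjoint.

**Theorem 3.1.** *Let $k\ge3$. Suppose a deterministic algorithm accesses the functions only through operations 1–5 and is correct on all simple inputs. Then on some simple input it performs at least $k-2$ fits, on sets of total size at least $(k-1)(k-2)/2$.*

*Proof.* Let $\varphi(n)=\sqrt{n(k-n)}$ and $M_l=\varphi(l-1)-\varphi(l)$. These values strictly increase, since $\varphi$ is strictly concave. Take $f_l(x)=(x-M_l)^2$ and $p=k$. The curve $P_l$ lies on the line $x+y=2M_l$, so the input is simple.

The first $n$ values $M_l$ sum to $-\varphi(n)$ and the last $n$ sum to $\varphi(n)$. Thus a class $C$ of size $n$ satisfies

$$p+\min_x f_C(x)=k+\sum_{l\in C}M_l^2-\frac1n\Big(\sum_{l\in C}M_l\Big)^2\ \ge\ \sum_{l\in C}(M_l^2+1),$$

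with equality for prefixes and suffixes. Hence every split into $\{1,\dots,n\}$ and $\{n+1,\dots,k\}$ is optimal. The centres $x_n=-\varphi(n)/n$ of the first classes are distinct.

Run the algorithm on this input and fix $n$ with $2\le n\le k-1$. We claim that the fitted sets with answer $x_n$ together contain every $l\le n$ with $M_l\ne x_n$. There are at least $n-1$ such indices, so summing over $n$ proves the theorem.

Suppose $l$ is missed, and let $\eta=|x_n-M_l|$. Choose $0<\varepsilon<\eta/n$ so that $J=(x_n,x_n+\varepsilon)\subseteq D$ contains no parameter value that occurs in a query, an answer or the output. Subtract from $f_l$ the tent function supported on $J$ with slopes $\pm\eta/2$. Since $|f_l'|\ge\eta$ on $J$, the function remains strictly bitonic. Its curve stays within distance $\varepsilon$ of the original line, so for small $\varepsilon$ the input remains simple.

By strict monotonicity and the choice of $J$, all answers to operations 1, 2, 4 and 5 are unchanged. Every fitted set containing $l$ had a strictly convex cost with minimiser different from $x_n$. Its answer is therefore also unchanged for small $\varepsilon$. So the algorithm gives the same output, at the same cost.

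However, the split at $n$ with first centre $x_n+\varepsilon/2$ now costs the old optimum plus $n\varepsilon^2/4-\eta\varepsilon/4<0$. This contradicts correctness. $\square$

### 3.2 Nested Partial Classifications

Let $\mu_1<\dots<\mu_q$ be the distinct values among the $M_l$. We assume $q\ge2$, as otherwise one class is optimal. Put $\mu_{q+1}=\infty$, $b(y)=(b_1(y),\dots,b_k(y))$ and $b(\infty)=(\infty,\dots,\infty)$.

For $i<q$, *slab $i$* is the interval $[\mu_i,\mu_{i+1}]$. Its *price vectors* are the vectors $t$ with $b(\mu_i)\le t\le b(\mu_{i+1})$ coordinatewise. We regard $b(\infty)$ as the only price vector of slab $q$. Where a price vector is expected, a value $y$ stands for $b(y)$.

The price $t_l$ is paid for leaving function $l$ unclassified. With $d_l(\emptyset)=\infty$ and $\max\emptyset=-\infty$, let

$$\mathrm{cost}(Z,t)=p|Z|+\sum_l\min(t_l,d_l(Z)).$$

Our objective (2) is $\mathrm{cost}(Z,\infty)$.

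**Lemma 3.2.** *For a price vector $t$ of slab $i$, the pairs $(\mathrm{cost}(Z,t),\max Z)$ have a lexicographic minimum $(V(t),\pi(t))$, and $\pi(t)\le\mu_i$. For $y\in D$, every $Z$ with $\mathrm{cost}(Z,y)=V(y)$ has $\max Z<y$.*

*Proof.* Given $Z$ of finite cost, let each function choose a cheapest option among its price and the centres. Delete unused centres, and replace each remaining centre by the fit of its functions. The cost does not increase. If it stays equal, each centre already minimised the cost of its functions, so none has moved to the right. Only finitely many sets of fits exist, so the minimum is attained.

Replacing all centres larger than $\mu_i$ by $\mu_i$ does not harm a function with $M_l\le\mu_i$. All other functions have $t_l=0$. Hence $\pi(t)\le\mu_i$.

Finally, a centre $z\ge y$ has $f_l(z)\ge b_l(y)$ for all $l$, so deleting it lowers $\mathrm{cost}(Z,y)$ by $p$. $\square$

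Call $x\in D\cup\{-\infty\}$ *admissible* for $t$ if $x=-\infty$ or $b(x)\le t$. The value $\pi(t)$ is admissible, and so is every value below an admissible one. For $x\in D$ define

$$A(x,t)=V(x)+p+\sum_l\min(a_l(x),t_l),\qquad U(x,t)=\{l: a_l(x)\le t_l\}.$$

Put $A(-\infty,t)=\sum_lt_l$ and $U(-\infty,t)=\emptyset$, and let $S(t)=U(\pi(t),t)$. Part (c) of the next lemma is an instance of the monotonicity of submodular minimisers studied by Topkis [11].

**Lemma 3.3.** *Let $t\le t'$ be price vectors.*

*(a) If $x$ is admissible for $t$, then $A(x,t)=\min\{\mathrm{cost}(Z,t):\max Z=x\}$. Thus $\pi(t)$ is the smallest admissible minimiser of $A(\cdot,t)$, and the minimum is $V(t)$.*

*(b) If $x<x'$ and $A(x',t)<A(x,t)$, then $A(x',t')<A(x,t')$.*

*(c) $\pi(t)\le\pi(t')$ and $S(t)\subseteq S(t')$.*

*Proof.* Part (a) is immediate for $x=-\infty$. For admissible $x\in D$ and $\max Z'<x$, we have

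$$\mathrm{cost}(Z'\cup\{x\},t)=\mathrm{cost}(Z',x)+p+\sum_l\min(a_l(x),t_l). \tag{3}$$

Indeed, if $M_l\le x$, then $f_l(x)=b_l(x)\le t_l$, and $l$ contributes $\min(b_l(x),d_l(Z'))$ to both sides. If $M_l>x$, then $d_l(Z')\ge f_l(x)=a_l(x)$, and $l$ contributes $\min(a_l(x),t_l)$ to both sides. Minimising over $Z'$ and using Lemma 3.2 gives (a).

By Observation 1, read with $a_l(-\infty)=\infty$, the difference $A(x,t)-A(x',t)$ is nondecreasing in $t$. This gives (b).

If $\pi(t')<\pi(t)$, then (a) gives $A(\pi(t),t)<A(\pi(t'),t)$. By (b) the same inequality holds at $t'$, contradicting (a) for $t'$. The inclusion follows because $U$ is monotone in both arguments. $\square$

A *record* is a triple $R=(T,c,x)$ for which some set $Z$ with $\max Z=x$ satisfies $p|Z|+\sum_{l\in T}d_l(Z)\le c$. We call $x$ its *last centre*. Its *value* at $t$ is $R[t]=c+t_{\overline T}$. Since $R[t]\ge\mathrm{cost}(Z,t)$, we have

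$$R[t]\ge V(t),\qquad\text{and}\qquad R[t]\ge A(x,t)\ \text{ if $x$ is admissible for $t$}. \tag{4}$$

The record *covers* $y\in D$ if $R[y]=V(y)$. In that case $x<y$, by Lemma 3.2.

Each price vector $t$ has the record

$$R(t)=\big(S(t),\ V(t)-t_{\overline{S(t)}},\ \pi(t)\big),$$

whose value at $t$ is $V(t)$. To see that it is a record, take $Z$ attaining the minimum in Lemma 3.2. For $l\in S(t)$, admissibility gives $d_l(Z)\le f_l(\pi(t))\le t_l$. For all other $l$ we have $d_l(Z)=a_l(\pi(t))>t_l$.

If $S(t)=S(t')$, then applying (4) at $t$ and at $t'$ shows that $R(t)$ and $R(t')$ have the same second entry. They then cover the same points.

**Observation 2.** *If $R=(T,c,x)$ and $R'=(T',c',x')$ satisfy $T\subseteq T'$, then $R[y]-R'[y]=c-c'+b_{T'\setminus T}(y)$ is nondecreasing in $y\in D$.*

Our algorithms build a *table* of records $R_j=(T_j,c_j,x_j)$. It starts with $R_0=R(\mu_1)=(\emptyset,0,-\infty)$. We append records $R(t)$ for an increasing sequence of price vectors, and skip a record if its set is already present. By Lemma 3.3(c) the sets form a strict chain, so the table has at most $k+1$ records. It is *complete up to* $z$ if its records cover $[\mu_1,z]$ and all come from price vectors $t\le b(z)$.

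Let $\sigma(y)$ be the index of the first record that covers $y$, and put $\sigma(-\infty)=0$. Once defined, $\sigma(y)$ does not change as the table grows. By Observation 2, a record that is strictly better than all earlier records at $y$ remains so to the right of $y$. Hence $\sigma$ is nondecreasing. As the sets are nested, suffix sums give all values $R_j[y]$, and thus $\sigma(y)$ for a covered $y$, in $O(k)$ time.

We measure progress by the *ranks*

$$r(x,t)=\sigma(x)+|U(x,t)|,\qquad \rho(t)=r(\pi(t),t).$$

They lie in $\{0,\dots,2k\}$ and are nondecreasing in each argument. If $t\le t'$ and $\rho(t)=\rho(t')$, then $S(t)=S(t')$.

### 3.3 Scanning a Range of Parameter Values

A fit optimises over all of $D$, so it cannot directly minimise $A(\cdot,t)$ over a prescribed range. The following procedure is an adequate substitute.

Suppose the table is complete up to $z$, and let $t\ge b(z)$ be a price vector. In all our uses, each $t_l$ equals $b_l(y)$ for a known $y$, which may depend on $l$. One reflection then gives the *threshold* $\theta_l(y)$, where $\theta_l(\infty)=\mu_1$. We have $l\in U(x,t)$ exactly when $x$ is at least this threshold.

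A *range* is a possibly empty set $[\alpha,\beta]\subseteq\{-\infty\}\cup[\mu_1,z]$. We associate a list of *items* with it, which is empty if the range misses $D$. Otherwise, let $\xi_0=\max(\alpha,\mu_1)$, let $\xi_1<\dots<\xi_n$ be the distinct thresholds in $(\xi_0,\beta]$, and let $\xi_{n+1}=\beta$. For $e=0,\dots,n$ in turn, list the items

$$(j,\,U(\xi_e,t)),\qquad j=\sigma(\xi_e),\dots,\sigma(\xi_{e+1}).$$

For each $x\in[\alpha,\beta]\cap D$, the list contains $(\sigma(x),U(x,t))$, which we call *the item of $x$*. The rank $j+|U|$ of an item $(j,U)$ strictly increases along the list and lies between $r(\alpha,t)$ and $r(\beta,t)$. The list can be generated from either end in $O(k)$ time per item.

To *process* an item $(j,U)$, put $C=U\setminus T_j$. If $C=\emptyset$, form the record $(U,c_j,x_j)$. Otherwise compute $\hat x=\mathrm{fit}(C)$ and form the record

$$\big(U,\ c_j+p+f_C(\hat x),\ \max(x_j,\hat x)\big).$$

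For a union $I$ of at most two ranges, $\mathrm{Scan}(t,I)$ processes all their items. Among the resulting records and $R_0$, it returns the lexicographically smallest pair (value at $t$, last centre).

**Lemma 3.4.** *Let $t$ belong to slab $i$, and let $(\nu,x')=\mathrm{Scan}(t,I)$.*

*(a) $x'\le\max(z,\mu_i)$.*

*(b) If $\pi(t)\in I$, then $(\nu,x')=(V(t),\pi(t))$.*

*(c) If $t^\circ\le t$ is a price vector with $\pi(t^\circ)\in I$, then $\pi(t^\circ)\le x'$.*

*If only some items are processed, then (a) still holds. So does (b), provided that $\pi(t)=-\infty$ or the item of $\pi(t)$ is processed.*

*Proof.* All last centres in the table are at most $z$. If $l\in U(\xi,t)$ with $\xi\le z$, then $M_l\le z$ or $t_l>0$, and the latter implies $M_l\le\mu_i$. Since $\mathrm{fit}(C)\le\max_{l\in C}M_l$, part (a) follows. In particular $x'$ is admissible for $t$, and (4) gives $\nu\ge A(x',t)$.

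Next we show that, lexicographically,

$$(\nu,x')\le(A(x,t),x)\qquad\text{for all }x\in I. \tag{5}$$

For $x=-\infty$ this follows from the presence of $R_0$. Otherwise let $(j,U)$ be the item of $x$, and let $C=U\setminus T_j$. Then

$$A(x,t)=c_j+b_{\overline{T_j}}(x)+p+a_U(x)+t_{\overline U}\ \ge\ c_j+p+f_C(x)+t_{\overline U}.$$

So the record formed from this item has value at most $A(x,t)$. If equality holds, then $C\ne\emptyset$ and $x$ minimises $f_C$, whence $\hat x\le x$. Also $x_j<x$, because $R_j$ covers $x$. This proves (5), using only the item of $x$.

For (b), apply (5) to $x=\pi(t)$, and use $\nu\ge A(x',t)$ and Lemma 3.3(a).

For (c), suppose that $x=\pi(t^\circ)>x'$. Then $A(x,t^\circ)<A(x',t^\circ)$. Lemma 3.3(b) gives $A(x,t)<A(x',t)\le\nu$, which contradicts (5). $\square$

Given $V(t)$ and $\pi(t)$, the record $R(t)$ takes $O(k)$ further time.

### 3.4 Dynamic Programming over the Slabs

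We build the table from left to right, leaving the work inside a slab to a subroutine $\mathrm{Fill}(i)$. It receives a table complete up to $\mu_i$, together with $R(\mu_i)$ and $R(\mu_{i+1})$, and makes the table complete up to $\mu_{i+1}$. We will bound its cost in terms of

$$K_i=\rho(\mu_{i+1})-\rho(\mu_i),\qquad\text{where}\quad\sum_{i<q}K_i\le2k. \tag{6}$$

The recursion in Algorithm 1 follows a simplified form [10] of the on-line matrix search of Larmore and Schieber [9]. Here the columns form a continuum, and scans take the place of column searches. The initial call is $\mathrm{Sweep}(1,q+1,-\infty)$.

```
Sweep(i, j, h)
 1  I = [π(μ_i), h]
 2  if j = i + 1
 3      obtain R(μ_j) from Scan(μ_j, I ∪ [μ_i, μ_i])
 4      if j ≤ q then Fill(i)
 5  else
 6      g = ⌊(i + j)/2⌋
 7      (ν', x') = Scan(μ_g, I)
 8      Sweep(i, g, min(x', h))
 9      (ν'', x'') = Scan(μ_j, I ∪ [μ_i, μ_g])
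10      Sweep(g, j, min(x'', μ_g))
```

Algorithm 1: Continuous classification.

**Lemma 3.5.** *Apart from one call of $\mathrm{Fill}(i)$ for each $i<q$, an optimal classification can be computed with $O(k\log k)$ fits and $O(k^2\log k)$ further time.*

*Proof.* We maintain the following invariant at the start of each call:

- the table is complete up to $\mu_i$, and $R(\mu_i)$ is known;
- $h\le\min(\mu_i,\pi(\mu_j))$;
- for $i<n\le j$, either $\pi(\mu_n)\le h$ or $\pi(\mu_n)\ge\mu_i$.

It holds initially. By monotonicity of $\pi$, each of these values $\pi(\mu_n)$ lies in $I$ or is at least $\mu_i$. If $j=i+1$, then $\pi(\mu_j)\le\mu_i$ by Lemma 3.2, so line 3 is correct by Lemma 3.4(b).

Consider line 8. Either $\pi(\mu_g)\in I$ and $x'=\pi(\mu_g)$, or $\pi(\mu_g)\ge\mu_i\ge h$. In both cases $\min(x',h)\le\pi(\mu_g)$. If $i<n\le g$ and $\pi(\mu_n)<\mu_i$, then $\pi(\mu_n)\in I$, and Lemma 3.4(c) gives $\pi(\mu_n)\le\min(x',h)$. So the invariant holds for this call. When it returns, the table is complete up to $\mu_g$ and $R(\mu_g)$ is known.

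Consider line 10. Either $\pi(\mu_j)$ lies in the set scanned in line 9 and equals $x''$, or it exceeds $\mu_g$. Thus $\min(x'',\mu_g)\le\pi(\mu_j)$. If $g<n\le j$ and $\pi(\mu_n)<\mu_g$, then $\pi(\mu_n)$ lies in the scanned set and is therefore at most $x''$. So the invariant holds again.

We now count items. As $h\le\pi(\mu_j)$, the items of $I$ have ranks between $\rho(\mu_i)$ and $\rho(\mu_j)$. Put $\omega_n=r(\mu_n,\mu_n)$ for $n\le q$, and $\omega_{q+1}=2k$. The items of the second range in line 3 or 9 have ranks between $\omega_i$ and $\omega_j$. The scans of one call therefore process

$$O\big(1+\rho(\mu_j)-\rho(\mu_i)+\omega_j-\omega_i\big)$$

items. This sums to $O(k)$ on each of the $O(\log k)$ levels of the recursion.

To recover the centres, start with $z_1=\pi(\infty)$. Let $z_{n+1}$ be the last centre of $R_{\sigma(z_n)}$, and stop on reaching $-\infty$. The sequence strictly decreases, so it has $O(k)$ terms. By (4) and Lemma 3.3(a), $A(z_{n+1},z_n)=V(z_n)$. Applying (3) from the smallest centre upwards shows that the finite terms form a set of cost $V(\infty)$. Recovering this set and assigning the functions takes $O(k^2)$ time. $\square$

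### 3.5 Filling a Slab Using Curve Intersections

Let $Y$ be the set of $y$-coordinates of all end points and pairwise intersection points of the curves. It contains every $M_l$ and has size $O(sk^2)$. We compute and sort it once, in $O(sk^2\log(sk))$ time.

Let $u<v$ be consecutive in $Y$. The order of the functions by $\theta_l(y)$, with ties broken by index, is the same for all $y\in(u,v)$. To see this, we distinguish three kinds of functions:

- Those with $M_l\ge v$ have the constant threshold $M_l$.
- Those whose curve ends at height at most $u$ have the constant threshold $M_1$.
- The others have thresholds in $(M_1,u]$. Their curves cross the strip $u<y<v$ without meeting, so they keep their order from left to right.

For $0\le n\le k$, define $t^n$ by setting $t^n_l=b_l(v)$ for the first $n$ functions in this order, and $t^n_l=b_l(u)$ for the rest. Then $b(u)=t^0\le\dots\le t^k=b(v)$. These price vectors need not come from any parameter value, but they can replace the whole interval.

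**Lemma 3.6.** *The records $R(t^0),\dots,R(t^k)$ cover $[u,v]$.*

*Proof.* The end points are covered by $R(t^0)$ and $R(t^k)$. Let $u<y<v$ and write $R=R(y)=(T,c,x)$. The set $T=\{l:\theta_l(y)\le x\}$ is a prefix of the order. For $t=t^{|T|}$ we therefore have $t_l\ge b_l(y)$ on $T$ and $t_l\le b_l(y)$ outside $T$. With $R'=R(t)=(T',c',x')$, we obtain

$$R'[y]-R[y]=c'-c+b_{T\setminus T'}(y)-b_{T'\setminus T}(y)\ \le\ R'[t]-R[t]\ \le\ 0.$$

Hence $R'$ covers $y$. $\square$

**Theorem 3.7.** *Suppose the log-likelihood functions are bitonic and upper semicontinuous, and any two curves have at most $s$ common points, where $s\ge1$. Using operations 1–4, an optimal classification can be computed with $O(k\log(sk))$ fits, in $O((kF(k)+sk^2)\log(sk))$ time.*

*Proof.* To implement $\mathrm{Fill}(i)$, concatenate the sequences $t^0,\dots,t^k$ over all consecutive pairs of $Y$ in slab $i$. This gives a nondecreasing sequence of $O(sk^3)$ price vectors whose records cover the slab. We do not store the sequence. Any member can be produced in $O(k)$ time, by reflecting at the midpoint of its interval and using linear-time selection.

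We bisect the sequence, starting from its two ends. Suppose the records of two members $t\le t'$ are known. If the members are adjacent, we stop. We also stop if $\rho(t)=\rho(t')$, since the records of all members between them then cover the same points as $R(t)$. Otherwise we scan the middle member over $[\pi(t),\pi(t')]$ and recurse on both halves. By Lemmas 3.3(c) and 3.4(b), the scan yields the record of the middle member. It processes at most $\rho(t')-\rho(t)+1\le2(\rho(t')-\rho(t))$ items.

Each of the $O(\log(sk))$ levels thus processes at most $2K_i$ items, each costing at most one fit and $O(k)$ further time. At the end we append the computed records in order. The theorem follows from (6) and Lemma 3.5. $\square$

### 3.6 Filling a Slab without Curve Intersections

We now assume that the functions are continuous, and we use operation 5 instead of operation 4. Fix a slab $i$, with the table complete up to $\mu_i$.

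The natural approach is that of Eisner and Severance [4]: find a point where two known records have equal value, compute the optimal record there, and recurse. However, a scan across a rank difference of $K$ may split that difference into $1$ and $K-1$, which gives only a quadratic bound. For parametric minimum cuts, Gallo *et al.* [5] deal with such uneven splits by working from both ends.

We also work from both ends, but a partial scan cannot certify its answer. We therefore allow partial scans to be wrong. A partial scan can fail only at a point whose rank is far from both ends, and such a point is itself a good place to split.

#### 3.6.1 Brackets and Probes

A *mark* at a point $y$ of the slab consists of a triple $(T,c,x)$ and an integer rank. It is *genuine* if these are $R(y)$ and $\rho(y)$.

Fix a target $\kappa\in\mathbb Z+\frac12$. A *bracket* $B$ consists of marks at two points $u\le v$, with ranks below and above $\kappa$ respectively. Its *width* is the difference of these ranks. To *narrow* $B$ with a mark in $[u,v]$, we replace the left mark if the new rank is below $\kappa$, and the right mark otherwise.

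A bracket is genuine if both its marks are. A genuine bracket is *settled* if $R(u)$ and $R(v)$ together cover $[u,v]$. Its *defect* $\delta(B)$ is $0$ if it is settled, and is its width otherwise. For a finite set $X\subseteq[u,v]$, let $B|X$ be the innermost genuine bracket with end points in $X\cup\{u,v\}$. It is well defined because $\rho$ is monotone.

In a genuine bracket, $R(u)[y]-R(v)[y]$ is continuous and nondecreasing in $y$. It is nonpositive at $u$ and nonnegative at $v$. Every $l\in S(v)$ has $M_l\le\mu_i$, as in the proof of Lemma 3.4(a). Hence at most one balance operation finds a zero, which we call a *balance point*.

**Lemma 3.8.** *Let $B$ be a genuine bracket on $[u,v]$ with balance point $y$.*

*(a) If $\rho(y)\in\{\rho(u),\rho(v)\}$, then $B$ is settled.*

*(b) Every genuine bracket $B'$ contained in $B$ has $\delta(B')\le\delta(B)$.*

*Proof.* Suppose first that $R(u)[y]=R(v)[y]=V(y)$. We show that every genuine bracket contained in $B$ is then settled.

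For $u'\in[u,y]$, the difference $R(u)[\cdot]-R(u')[\cdot]$ is nondecreasing by Observation 2. It is nonpositive at $y$, and hence at $u'$. As $u'$ was arbitrary, $R(u)$ covers $[u,y]$. The same difference is nonnegative at $u'$, and hence on $[u',y]$. So $R(u')$ covers $[u',y]$. Symmetrically, $R(v')$ covers $[y,v']$ for every $v'\in[y,v]$. Thus a point of any interval $[u',v']\subseteq[u,v]$ is covered by $R(u')$ if it is at most $y$, and by $R(v')$ otherwise.

In case (a), $S(y)$ equals $S(u)$ or $S(v)$. So $R(u)$ or $R(v)$ covers $y$, and the supposition holds. It also holds whenever $B$ is settled, which proves (b) for settled $B$. If $B$ is not settled, (b) follows by comparing widths. $\square$

For any bracket $B$ and any point $y$ in it, we define $\mathrm{Probe}(B,y,W)$ as follows. Let $x_u$ and $x_v$ be the last centres stored in the marks of $B$. Run $\mathrm{Scan}(y,[x_u,x_v])$, but process only the first $W+1$ and the last $W+1$ items. From the result $(\nu,x)$, put $T=U(x,y)$ and return the mark with triple $(T,\nu-b_{\overline T}(y),x)$ and rank $r(x,y)$. Lemma 3.4(a) gives $x\le\mu_i$, so probes are well defined even when earlier marks were not genuine.

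**Observation 3.** *If $B$ is genuine and $\rho(y)$ is within $W$ of $\rho(u)$ or $\rho(v)$, then $\mathrm{Probe}(B,y,W)$ is genuine.*

Indeed, $\pi(y)$ lies in the scanned range, and the items have strictly increasing ranks between $\rho(u)$ and $\rho(v)$. Unless $\pi(y)=-\infty$, its item has rank $\rho(y)$ and is therefore processed. So Lemma 3.4(b) applies.

#### 3.6.2 Finding a Good Split

Algorithm 2 returns a few points that together narrow a bracket substantially. It never tests whether a probe was genuine. For a bracket that is not genuine, the two sets may fail to be nested, or the difference of values may have the wrong sign at an end point. We check this in $O(k)$ time, and in that case line 1 returns the empty set.

```
Suggest(B, j)
1  if j = 0 then return {a balance point of B}
2  X = ∅
3  repeat twice
4      Q = Suggest(B, j − 1)
5      while some point of Q lies strictly inside B
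6          y = a median of the points of Q strictly inside B
7          add y to X
8          narrow B with Probe(B, y, 2^j)
9  return X
```

Algorithm 2: Suggesting split points. The bracket is passed by value.

**Lemma 3.9.** *For every bracket $B$, $\mathrm{Suggest}(B,j)$ returns a set $X$ of at most six points. It uses at most $2^j$ balance operations, $O((j+1)2^j)$ fits and $O(k(j+1)2^j)$ further time. If $B$ is genuine, then*

$$\delta(B|X)\le\max(0,\ \delta(B)-2^j).$$

*Proof.* We use induction on $j$. Since $|Q|\le6$, the while loop runs at most three times per round, so $|X|\le6$. A call with $j>0$ makes two recursive calls and at most six probes of $O(2^j)$ items each. This gives the cost bounds.

Let $B$ be genuine. If it is settled, the inequality follows from Lemma 3.8(b). So assume that $\delta(B)$ is the width of $B$. For $j=0$, Lemma 3.8(a) shows that the rank of the balance point lies strictly between $\rho(u)$ and $\rho(v)$. The width therefore drops by at least one.

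For $j>0$, consider the probes in line 8 of this call, excluding those of its recursive calls.

- **Case 1: All these probes are genuine.** Each round then replaces the current genuine bracket $B'$ by $B'|Q$. By induction, each round lowers the defect by at least $2^{j-1}$ or makes it zero. The final bracket is $B|X$, so the inequality holds.
- **Case 2: Some probe is not genuine.** Let the first such probe be at $y$. At that moment the current bracket is genuine and is contained in $B$. By Observation 3, $\rho(y)$ differs by more than $2^j$ from both of its ranks, and hence from both ranks of $B$. Since $y\in X$, the width of $B|X$ is less than $\delta(B)-2^j$. $\square$

#### 3.6.3 Analysis

**Theorem 3.10.** *Suppose the log-likelihood functions are bitonic and continuous. Using operations 1–3 and 5, an optimal classification can be computed with $O(k\log^2k)$ fits, $O(k\log k)$ balance operations and $O(k^2\log^2k)$ further time. No bound on the number of curve intersections is required.*

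*Proof.* Suppose we have genuine marks at $u\le v$ in slab $i$, with $K=\rho(v)-\rho(u)$. We find records covering $[u,v]$ as follows. If $K=0$, then $R(u)$ suffices. Otherwise set $\kappa=\rho(u)+\lfloor K/2\rfloor+\frac12$, so that the two marks form a bracket $B$, and compute

$$X=\mathrm{Suggest}(B,\lceil\log_2K\rceil).$$

For each of the at most six points of $X$, a full scan over $[\pi(u),\pi(v)]$ gives the genuine mark, using at most $K+1$ items. We thus obtain $B|X$, say on $[u',v']$. By Lemma 3.9 it is settled, so $R(u')$ and $R(v')$ cover $[u',v']$. We recurse on $[u,u']$ and $[v',v]$.

Each of these intervals has rank difference at most $K/2$. One step uses $O(K\log(2K))$ fits and $O(K)$ balance operations. Starting from the whole slab, the recursion therefore uses $O(K_i\log^2k)$ fits, $O(K_i\log k)$ balance operations and $O(k+kK_i\log^2k)$ further time.

Appending the genuine records in the order of their points implements $\mathrm{Fill}(i)$. The theorem follows from (6) and Lemma 3.5. $\square$

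The theorem also applies to finite domains that are too large to tabulate. There, reflections and balance operations need not be assumed.

**Corollary 3.11.** *Suppose that $k$ bitonic functions on $\{1,\dots,m\}$ can be evaluated in constant time and that fits over this domain are available. Then an optimal classification can be computed with $O(k\log^2k)$ fits and $O(k^2\log^2k\,\log m)$ further time.*

*Proof.* Interpolate the functions linearly. They become continuous and remain bitonic. The smallest maximiser of any sum is an integer, so the fits and the optimal cost are unchanged. By binary search, an evaluation or reflection takes $O(\log m)$ time and a balance operation takes $O(k\log m)$ time. Now apply Theorem 3.10. Every reported centre is a fit, and hence lies in the original domain. $\square$

## 4 Discussion

With the operations of Section 1.3, optimal classification for bitonic likelihoods takes a nearly linear number of fits, and no deterministic algorithm can use fewer than $k-2$ in the worst case. If fitting $n$ functions takes $\Theta(n)$ time and $s$ is constant, then Theorems 3.1 and 3.7 determine the deterministic running time up to a factor $O(\log k)$. Whether $O(k)$ fits suffice remains open.

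Corollary 3.11 also explains the hardness result of [1]. That reduction yields instances with exponentially many candidate values whose optimum has a single class, so it shows that one fit can be hard. For bitonic functions on such domains, choosing the classes adds only polynomially many operations once fits are available.

Like [1], we treat the basic operations as exact, and we have not analysed the effect of numerical errors. Our algorithms solve the problem for a given penalty, whereas the algorithm of [1] also produces an optimum for every prescribed number of classes. It would be interesting to know whether a nearly linear number of fits suffices for one prescribed number.
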